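# Finite Data-Rate Stabilization of Switched Linear Systems with Average Dwell Time: A Short Proof by Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Berger and Jungers. The theorem concerns continuous-time switched linear systems with a compact set of initial states and a positive average dwell time. It states that if a positively homogeneous feedback of the state and the mode gives an exponential decay that outweighs the cost of switching, then the system can be stabilized from samples of the state and the mode sent at a finite data rate. In our construction, each quantized prediction error starts a new copy of the ideal closed loop, and the inputs of the copies are added. The only design parameter is the sampling period, and a single one-step estimate yields both the finite data rate and the exponential decay. Under the same assumptions, we obtain an explicit bound on the trajectories, and we come within $\varepsilon$ of the decay rate guaranteed under full information with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ bits per unit of time.

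## I. Introduction

This paper deals with the control of a switched linear system through a digital channel. Since the channel carries finitely many bits per unit of time, the controller knows neither the exact state nor the exact switching times. It will therefore sometimes apply an input meant for the wrong mode, and it may not even learn that a switch took place.

When the controller knows the mode, the minimal data rate for stabilization is characterized in [4]. When the mode is only sampled, stabilizing strategies were given in [8], [10], [12] for signals with an absolute dwell time and a sufficiently large Average Dwell Time (ADT). Berger and Jungers [3] removed these two restrictions: the ADT condition that guarantees stability under full information already suffices. Their proof, the only one we know of, groups the samples into long blocks, restarts a reference trajectory in each block, and balances three parameters against one another.

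Our contribution is a simpler proof of their theorem, under the same assumptions. The idea is never to restart the reference trajectory. The plant is linear, so controlled trajectories can be added even when the feedback generating them is nonlinear or discontinuous. Each new error can thus be handled by a trajectory of its own, and the blocks disappear. The only outside result used in the proof is Grönwall's inequality.

Section II sets up the problem. Section III states the theorem and relates our argument to earlier work. Section IV contains the construction and the proof, and Section V evaluates the bounds on an example.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at $0$. Empty sums are zero.

## II. Problem formulation

### A. Switched linear systems

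We work in the setting of [3]. The plant is

$$
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)\in K, \tag{1}
$$

where $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^c$, and $K$ is a compact neighborhood of the origin. The *switching signal* $\sigma$ is piecewise constant and right-continuous, with values in a finite set $\Sigma$. Its number of discontinuities in $[s,t)$ is denoted by $N_\sigma(t,s)$. The first assumption is the ADT condition of [6].

**Assumption 1.** For some $\tau_a>0$ and $N_0\ge0$,

$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad\forall\,t\ge s\ge0 .
$$

**Assumption 2.** There are constants $D$, $\mu_1\ge0$ and $\mu_2>\mu_1/\tau_a$, and a piecewise continuous map $\varphi:\mathbb R^d\times\Sigma\to\mathbb R^c$, positively homogeneous in its first argument, with the following property. For every switching signal $\sigma$, the solution of the *ideal closed loop* $\dot z=A_\sigma z+B_\sigma\varphi(z,\sigma)$ obeys

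$$
\|z(t)\|\le D\|z(0)\|\,e^{\mu_1N_\sigma(t,0)-\mu_2t}\qquad\forall\,t\ge0. \tag{2}
$$

The design may use the matrices, $K$, $\varphi$, $D$, $\mu_1$, $\mu_2$ and $\tau_a$, but not $N_0$. Together, the assumptions guarantee that the ideal closed loop decays at the rate

$$
\lambda_*=\mu_2-\mu_1/\tau_a>0 .
$$

Taking $t=0$ in (2) shows that $D\ge1$. As in [3], piecewise continuity is understood to include boundedness on the unit sphere, so that $\|\varphi(\xi,i)\|\le L\|\xi\|$ for some $L$ and all $\xi,i$. Solutions are absolutely continuous, and their existence is part of Assumption 2. If they are not unique, (2) refers to all of them, and we fix one for each constant mode and initial point.

### B. Coder–controller

Let $h>0$ be the sampling period and $T_k=kh$. At time $T_k$, the coder transmits a symbol

$$
e_k=\gamma_k\big(x(T_0),\dots,x(T_k);\sigma(T_0),\dots,\sigma(T_k)\big)
$$

from a finite alphabet $\mathcal E_k$, without error or delay. The controller then applies an integrable input $\zeta_k(e_0,\dots,e_k)$ on $[T_k,T_{k+1})$. The *data rate* of the coder–controller $(\gamma,\zeta)$ is

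$$
R(\gamma,\zeta)=\limsup_{k\to\infty}\frac1{kh}\sum_{j<k}\log_2|\mathcal E_j| .
$$

## III. Main result

### A. Finite data-rate stabilization

The following statement contains [3, Theorem 1], which asserts (3) for some $\lambda>0$ and some class-$\mathcal K$ function $g$.

**Theorem 1.** *Let Assumptions 1–2 hold and let $0<\lambda<\lambda_*$. There exist a coder–controller $(\gamma,\zeta)$, independent of $N_0$ and with $R(\gamma,\zeta)<\infty$, and a class-$\mathcal K$ function $g$, such that all the resulting trajectories of (1) satisfy*

$$
\|x(t)\|\le g(\|x(0)\|)\,e^{-\lambda t}\qquad\forall\,t\ge0. \tag{3}
$$

*One can take $g(r)=Gr^\theta$ with $0<\theta<1$, where only $G$ depends on $N_0$. For fixed problem data, one can achieve $R(\gamma,\zeta)=O(\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon=\lambda_*-\lambda\to0$.*

The proof is given in Section IV. The data rate is bounded in (10), and $g$ is given in (12).

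### B. Comparison with other works

We keep two ideas from [3]. The first is to simulate the ideal closed loop along the sampled switching signal, which is wrong for at most one period per switch. The second, for which [3] refers to [9], is to handle small initial states with a quantizer that vanishes near the origin. Like [3], we finish by interpolating between two bounds.

The difference lies in how the factor $D$ in (2) is absorbed. In [3], every restart of the reference trajectory multiplies the bound on the whole state by $D$. Restarts are therefore separated by blocks of samples, and the block length, sampling period and quantizer accuracy must satisfy a joint inequality. In each block, the coder also finds and transmits an integer that stands in for the unobserved number of switches. The proof shows by induction that this integer exists, bounds the product of the block gains by Jensen's inequality, and refers to an argument in [9] for Lyapunov stability.

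Here, $D$ multiplies each correction only once, and the resulting bounds telescope. There are no blocks, no auxiliary integer and no averaging of block gains. The case of small initial states is proved in full in a few lines.

The tools have precedents elsewhere. Feeding prediction errors into closed-loop responses and adding the results is the controller realization of system level synthesis [11], [2, Eq. (2.8)]. Responses of nonlinear controllers are added in [1, Eq. (6)] to build a Lyapunov norm for discrete-time switched systems without data-rate constraints. Multiplying the quantizer scale by a function of the last codeword goes back to Jayant [7], and is related to the zooming technique of [5]. What we add is their combination for the present problem, with a scale update chosen to make the bounds telescope.

## IV. Description of the coder–controller

We fix the sampling period, describe the two ends of the channel, and then prove Theorem 1.

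### A. Choice of the parameter

Define

$$
a=\max_i\|A_i\|,\qquad \Delta=\max_{i,l}\big(\|A_i-A_l\|+L\|B_i-B_l\|\big),\qquad C=De^{a+\mu_2}(1+\Delta).
$$

Choose $h\in(0,1]$ so small that

$$
\mu:=\lambda_*-Ch\,(1+1/\tau_a)>\lambda. \tag{4}
$$

Let $\delta=h^2/\sqrt d$, and let $Q:\mathbb R^d\to\delta\mathbb Z^d$ round each coordinate toward zero. Then

$$
\|\xi-Q(\xi)\|\le h^2,\qquad \|Q(\xi)\|\le\|\xi\|,\qquad Q(\xi)=0\ \text{ if }\|\xi\|<\delta. \tag{5}
$$

Finally, let $\hat\sigma(t)=\sigma(T_k)$ for $t\in[T_k,T_{k+1})$, and put

$$
w(t)=e^{\mu_1N_{\hat\sigma}(t,0)-\mu_2t}.
$$

### B. Coder implementation

Just before time $T_k$, both ends hold a number $p_k\ge1$, with $p_0=1$, and $k$ simulated trajectories $z_0,\dots,z_{k-1}$, called *copies*. The sum of the copies is their prediction of the state. The coder quantizes the prediction error at the scale $r_k=p_kw(T_k)$:

$$
\eta_k=Q\left(\frac{x(T_k)-\sum_{j<k}z_j(T_k)}{r_k}\right).
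$$

It sends $e_k=(\eta_k,\sigma(T_k))$. For now, $\eta_k$ may be any point of the grid. We show below that only finitely many values occur.

### C. Controller implementation

On receiving $e_k$, the controller sets $p_{k+1}=(1+\|\eta_k\|)\,p_k$ and starts a new copy:

$$
\dot z_k=A_{\hat\sigma}z_k+B_{\hat\sigma}\varphi(z_k,\hat\sigma),\qquad z_k(T_k)=r_k\eta_k .
$$

The older copies keep following the same equation. On $[T_k,T_{k+1})$, the controller applies

$$
u(t)=\sum_{j\le k}\varphi\big(z_j(t),\hat\sigma(t)\big). \tag{6}
$$

This input is bounded and is determined by $e_0,\dots,e_k$. The coder carries out the same updates.

### D. Proof of correctness

Let $b_k=0$ if $\sigma$ is constant on $[T_k,T_{k+1})$, and $b_k=1$ otherwise. These numbers appear only in the analysis.

**Part 1 (one-step estimate).** Fix $k$ and let $t\in[T_k,T_{k+1}]$. For $j\le k$, apply (2) to the signal $\hat\sigma(T_j+\cdot)$:

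$$
\|z_j(t)\|\le D\,r_j\|\eta_j\|\,\frac{w(t)}{w(T_j)}=D\,(p_{j+1}-p_j)\,w(t).
$$

These bounds telescope. Since $p_k\le p_{k+1}$, and $w\le e^{\mu_2}w(T_{k+1})$ on $[T_k,T_{k+1}]$, we get

$$
\sum_{j\le k}\|z_j(t)\|\le De^{\mu_2}r_{k+1},\qquad r_k\le e^{\mu_2}r_{k+1}. \tag{7}
$$

Consider the error $v=x-\sum_{j\le k}z_j$ on this interval. By (5), $\|v(T_k)\|\le h^2r_k$. By (1) and (6), almost everywhere,

$$
\dot v=A_\sigma v+\sum_{j\le k}\Big[(A_\sigma-A_{\hat\sigma})z_j+(B_\sigma-B_{\hat\sigma})\varphi(z_j,\hat\sigma)\Big].
$$

The sum vanishes if $b_k=0$, and by (7) its norm is always at most $\Delta De^{\mu_2}r_{k+1}$. Grönwall's inequality and (7) give

$$
\|v(t)\|\le e^{ah}\big(h^2r_k+hb_k\Delta De^{\mu_2}r_{k+1}\big)\le Ch(h+b_k)\,r_{k+1}. \tag{8}
$$

As $\eta_{k+1}=Q\big(v(T_{k+1})/r_{k+1}\big)$, we conclude from (5) that

$$
\boxed{\ \|\eta_{k+1}\|\le Ch\,(h+b_k).\ } \tag{9}
$$

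**Part 2 (data rate).** We have $\|\eta_0\|\le\rho:=\max_{\xi\in K}\|\xi\|$. By (9), $\|\eta_k\|\le2Ch$ for $k\ge1$, whatever the switching signal. Take as $\mathcal E_k$ the pairs in $\delta\mathbb Z^d\times\Sigma$ that satisfy these bounds, and let $\gamma_k$ return a fixed symbol on histories that cannot occur. The alphabets are finite and independent of $N_0$. Counting grid points gives

$$
R(\gamma,\zeta)\le\frac1h\left[d\log_2\Big(1+\frac{4C\sqrt d}{h}\Big)+\log_2|\Sigma|\right]. \tag{10}
$$

Condition (4) allows $h$ to be proportional to $\varepsilon=\lambda_*-\lambda$, in which case (10) is $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

**Part 3 (exponential decay).** Write $T=T_{k+1}$ and $N=N_\sigma(T,0)$. Then $\sum_{j<k}b_j\le N$. Also $N_{\hat\sigma}(T,0)\le N$, because a switch of $\hat\sigma$ at $T_j$ requires a switch of $\sigma$ in $(T_{j-1},T_j]$. By (9) and $1+y\le e^y$,

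$$
r_{k+1}=w(T)\prod_{j\le k}(1+\|\eta_j\|)\le e^{\mu_1N-\mu_2T}\,(1+\rho)\,e^{Ch(T+N)} .
$$

By Assumption 1 and (4), the total exponent is at most $(\mu_1+Ch)N_0-\mu T$. Moreover, (7) and (8) give $\|x(t)\|\le3Cr_{k+1}$ on $[T_k,T_{k+1}]$. Hence

$$
\|x(t)\|\le Me^{-\mu t}\quad\forall\,t\ge0,\qquad M=3C(1+\rho)\,e^{(\mu_1+Ch)N_0}. \tag{11}
$$

**Part 4 (small initial states).** Fix $t\ge0$ and put $s=e^{(a+\mu_2)t}\|x(0)\|/\delta$.

Suppose that $s<1$. We claim that $\eta_k=0$ whenever $T_k\le t$. Indeed, if all earlier $\eta_j$ vanish, then so do the earlier copies, and $u=0$ on $[0,T_k)$. Thus $\|x(T_k)\|\le e^{at}\|x(0)\|$, while $r_k\ge e^{-\mu_2t}$. So $\|x(T_k)\|/r_k\le s\delta<\delta$, and $\eta_k=0$ by (5). This proves the claim by induction. Therefore $u=0$ on $[0,t]$, and

$$
\|x(t)\|\le e^{at}\|x(0)\|=s\delta e^{-\mu_2t}\le sMe^{-\mu t}.
$$

Together with (11), this shows that $\|x(t)\|\le\min\{1,s\}\,Me^{-\mu t}$ for every value of $s$. Let $\theta=(\mu-\lambda)/(a+\mu_2)\in(0,1)$. Since $\min\{1,s\}\le s^\theta$,

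$$
\|x(t)\|\le M\big(\|x(0)\|/\delta\big)^{\theta}\,e^{-\lambda t}. \tag{12}
$$

This is (3), and Theorem 1 is proved. ∎

### E. A remark on memory

Theorem 1 places no limit on memory, but the growing list of copies can be avoided. If $\varphi$ is linear in the state, the sum of the copies itself follows the ideal closed loop driven by $\hat\sigma$. It then suffices to store this sum and to add $r_k\eta_k$ to it at time $T_k$.

For general $\varphi$, it suffices to run $d+1$ copies at a time. Give $z_j$ the initial weight $m_j=p_{j+1}-p_j$. Estimate (7) needs only $\|z_j(t)\|\le Dm_jw(t)$ and $\sum_{j\le k}m_j\le p_{k+1}$. Carathéodory's theorem for cones states that a finite sum of vectors in $\mathbb R^{d+1}$ is a nonnegative combination of at most $d+1$ of them. After starting $z_k$, apply it to the vectors $(z_j(T_k),m_j)$, and multiply each copy and its weight by the resulting coefficient, using the same rule at both ends. By homogeneity, the rescaled copies are solutions obeying the rescaled bounds. The sum of the states at $T_k$ and the sum of the weights are unchanged, so the proof still applies.

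## V. Numerical example

We evaluate the bounds for [3, Example 1]: $d=1$, $A_1=A_2=0$, $B_1=-1$, $B_2=1$ and $\varphi(\xi,i)=-B_i\xi$. Under arbitrary switching, no finite data rate stabilizes this system [3, Proposition 2].

Here $a=\mu_1=0$, $D=L=\mu_2=1$ and $\Delta=2$, so $C=3e$. For $\tau_a=1$ and $h=1/40$, formula (4) gives $\mu>0.59$. By (10), the decay rate $\lambda=1/2$ is achieved with fewer than $455$ bits per unit of time, whatever the value of $N_0$. Our constants were chosen to keep the proof short, and we do not claim that this data rate is close to minimal.

## VI. Conclusions

We have reproved the theorem of [3] under its original assumptions: a positive ADT with unknown $N_0$, and a homogeneous stabilizing feedback that may be nonlinear or discontinuous. Superposition reduces the analysis to estimate (9). It says that each sampling period costs $O(h^2)$ in the exponent and each switch costs a further $O(h)$, so that fast sampling recovers any decay rate below $\lambda_*$. The smallest data rate that achieves a prescribed decay rate is not determined here.
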